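\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\begin{document}

\title{A Short Convergence Proof for the Riemannian Proximal Primal-dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we revisit the non-asymptotic bound of Wang, Zhu, Ma and Qi for a proximal primal-dual algorithm on manifolds of non-positive curvature. We prove it by adding two one-step inequalities and telescoping. The regularizer in the dual update can only decrease each multiplier, so we delete it before taking norms. No bound on the multipliers or on the dual gradient is then needed. The proof also removes the step size restriction and lowers the constant $2mG^2$ to $mG^2/2$. As in the original proof, the comparison point is feasible, and an example shows that this condition cannot be dropped.
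\end{abstract}

\section{Introduction}
Learning problems whose variables lie on a manifold often carry inequality constraints as well. Their convex model is
\begin{equation}
\min_{x\in M} f(x)\quad\text{subject to}\quad h(x)\preceq 0,\label{eq:problem}
\end{equation}
where $f$ and the components of $h=(h_1,\dots,h_m)$ are geodesically convex. Wang et al.\ \cite{wang} approached (\ref{eq:problem}) by alternating a proximal step in $x$ with a regularized ascent step in the multiplier $\lambda$. Their main theorem bounds the best objective value among the first $T$ iterates. This note gives a simpler proof of that bound.

\subsection{Previous Works}
Mahdavi et al.\ used the regularizer $-\frac{\alpha}{2}\|\lambda\|^2$ in Euclidean online optimization \cite{mahdavi}, and Khuzani and Li carried it to Riemannian manifolds \cite{khuzani}. The proof in \cite{wang} follows this line. It derives a regret inequality against an arbitrary multiplier, bounds the dual gradient $h-\alpha\lambda$, maximizes over the multiplier, and discards the maximum. Choosing the multiplier zero would avoid the maximization, but $\|h-\alpha\lambda\|^2$ would still have to be controlled. In \cite{wang} this is done by quoting Lemma~13 of \cite{khuzani}, which rests on a bound for the multipliers. In \cite{mahdavi} the square is split, and one part is absorbed by the regularizer. Both routes tie the step size to $\alpha$.

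For unregularized multipliers, Neely's drift-plus-penalty analysis bounds the objective by telescoping $\|\lambda_t\|^2$ \cite{neely}. Yu et al.\ combined it with a Euclidean proximal term \cite{yu}. These are the arguments closest to ours, and we borrow their scheme. The inequality we need for one proximal step in non-positive curvature is also known. We reprove it by the argument given by Ba\v{c}\'ak \cite[Lemma 3.2]{bacak}.

\subsection{Our Contributions}
What we add is the elementary observation that makes the unregularized scheme apply to the algorithm of \cite{wang}. For $\lambda\succeq0$ and $\eta,\alpha\geq0$,
\begin{equation}
0\preceq[\lambda+\eta(h-\alpha\lambda)]_+\preceq[\lambda+\eta h]_+ .\label{eq:order}
\end{equation}
Thus $\alpha$ disappears before anything is squared, and the dual gradient never has to be estimated. The resulting proof uses no multiplier bound, concavity in $\lambda$, maximization over $\lambda$, subdifferential or exponential map. Its only outside input is the standard inequality (\ref{eq:cat}) below. It holds for every $\alpha\geq0$ and all positive step sizes.

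\section{Notation and Preliminaries}
On $\mathbb{R}^m$ we use the Euclidean inner product and norm, the entrywise order $\preceq$, and the entrywise positive part $[\cdot]_+$. The positive part preserves the order, which gives (\ref{eq:order}), and it does not increase the norm. We write $[T]=\{0,\dots,T-1\}$, and $\sum_t$ runs over $[T]$. A point $x$ is feasible if $h(x)\preceq0$.

A Hadamard manifold is a complete, simply connected Riemannian manifold of non-positive sectional curvature. Its distance $d$ satisfies
\begin{multline}
d^2(p,\gamma(s))\leq(1-s)\,d^2(p,\gamma(0))+s\,d^2(p,\gamma(1))\\
-s(1-s)\,d^2(\gamma(0),\gamma(1))\label{eq:cat}
\end{multline}
for every point $p$, every constant-speed geodesic $\gamma$ on $[0,1]$, and every $s\in[0,1]$; see \cite[Sec.~2, eq.~(9)]{bacak}. A subset is convex if it contains the geodesic between any two of its points. A function is convex if it is convex along every geodesic in its domain.

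\section{The Algorithm}
For $\alpha\geq0$, the regularized Lagrangian on $M\times\mathbb{R}^m_+$ is
\begin{equation}
L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle-\frac{\alpha}{2}\|\lambda\|^2 .
\end{equation}
The method under study is recalled as Algorithm~1.

\begin{algorithm}
\caption{The Proximal Primal-dual Method of \cite{wang}}
\begin{algorithmic}
\STATE 1. Take $x_0\in M$, $\lambda_0=0$ and step sizes $\eta_t>0$.
\STATE 2. For $t\in[T]$, compute
\begin{align}
x_{t+1}&=\operatorname*{arg\,min}_{x\in M}\Big\{L(x,\lambda_t)+\frac{d^2(x_t,x)}{2\eta_t}\Big\},\label{eq:primal}\\
\lambda_{t+1}&=\big[\lambda_t+\eta_t\big(h(x_{t+1})-\alpha\lambda_t\big)\big]_+.\label{eq:dual}
\end{align}
\end{algorithmic}
\end{algorithm}

\textbf{Assumption 1}. $M$ is a Hadamard manifold or a closed convex subset of one. The functions $f,h_1,\dots,h_m:M\to\mathbb{R}$ are convex and lower semicontinuous, and $|h_k(x_{t+1})|\leq G$ for all $k$ and all $t\in[T]$.

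Closedness and lower semicontinuity serve only to make the minimizer in (\ref{eq:primal}) exist \cite[Sec.~2]{bacak}.

\textbf{Theorem 1}. Under Assumption~1, for every $T\geq1$ and every feasible $x_*\in M$, the iterates of Algorithm~1 satisfy
\begin{equation}
\min_{t\in[T]}f(x_{t+1})-f(x_*)\leq
\frac{d^2(x_0,x_*)+mG^2\sum_t\eta_t^2}{2\sum_t\eta_t}.\label{eq:main}
\end{equation}

Appendix~A contains the whole proof. The rate obtained in \cite{wang} follows at once, as Appendix~B shows.

\textbf{Corollary 1}. If in addition $\eta_t=1/\sqrt{t+1}$, then
\begin{equation*}
\min_{t\in[T]}f(x_{t+1})-f(x_*)\leq
\frac{d^2(x_0,x_*)+mG^2(1+\log T)}{2\sqrt{T}}.
\end{equation*}

\section{Application to the Original Statement}
Theorem~1 of \cite{wang} concludes that
\begin{equation}
\min_{t\in[T]}f(x_{t+1})-f(x_*)\leq
\frac{\frac12 d^2(x_0,x_*)+2mG^2\sum_t\eta_t^2}{\sum_t\eta_t},\label{eq:original}
\end{equation}
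which is implied by (\ref{eq:main}). We do not need its smoothness and gradient assumptions, the monotonicity of the step sizes, or the condition $\alpha\eta_t\leq1$. Two of its hypotheses call for comment.

\subsection{The Manifold}
The statement in \cite{wang} takes $M$ to be compact, while its proof takes $M$ to be Hadamard. Assumption~1 covers Hadamard manifolds and their compact convex subsets.

If $M$ is instead read literally as a compact connected manifold without boundary, then (\ref{eq:original}) holds trivially for every $x_*$. Indeed, any two points lie on a geodesic defined on all of $\mathbb{R}$. Along it $f$ is convex and bounded, hence constant. So the left side of (\ref{eq:original}) is zero.

\subsection{The Comparison Point}
In \cite{wang}, $x_*$ is introduced as part of a saddle point $(x_*,\lambda_*)$, and the proof explicitly uses $h(x_*)\preceq0$. Theorem~1 uses only this last property. It therefore applies to every solution of (\ref{eq:problem}), to every saddle point of the ordinary Lagrangian $f+\langle\lambda,h\rangle$, and to every feasible saddle point of $L$.

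It is known that a saddle point of $L$ can be infeasible when $\alpha>0$; see, e.g., \cite{hendrickson}. The proof in \cite{wang} does not cover such a point, and no proof can: Appendix~C gives an example on a compact interval for which (\ref{eq:original}) is false.

\section{Conclusion}
The bound of Wang et al.\ follows by telescoping $d^2(x_t,x_*)+\|\lambda_t\|^2$, once the regularizer has been removed by (\ref{eq:order}). The geometry enters only through (\ref{eq:cat}), so the same proof works in any complete CAT(0) space. Like the original theorem, the result is an upper bound on the objective and makes no claim about the feasibility of the iterates.

\section{Appendix}

\subsection{Proof of Theorem 1}
Fix $t\in[T]$ and write $y=x_{t+1}$. Note that $\lambda_t\succeq0$.

By (\ref{eq:primal}), $y$ minimizes
\begin{equation*}
\Phi(x)=2\eta_t\big(f(x)+\langle\lambda_t,h(x)\rangle\big)+d^2(x_t,x)
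\end{equation*}
over $M$. Let $\gamma$ be the geodesic from $y$ to $x_*$. For $0<s<1$, minimality, convexity and (\ref{eq:cat}) give
\begin{equation*}
0\leq\frac{\Phi(\gamma(s))-\Phi(y)}{s}\leq\Phi(x_*)-\Phi(y)-(1-s)\,d^2(y,x_*).
\end{equation*}
Let $s\to0$. Since $\langle\lambda_t,h(x_*)\rangle\leq0$ and $d^2(x_t,y)\geq0$, we obtain
\begin{multline}
2\eta_t\big(f(y)-f(x_*)\big)+d^2(y,x_*)\\
\leq d^2(x_t,x_*)-2\eta_t\langle\lambda_t,h(y)\rangle.\label{eq:P}
\end{multline}

By (\ref{eq:dual}) and (\ref{eq:order}), $\|\lambda_{t+1}\|\leq\|\lambda_t+\eta_th(y)\|$. Squaring gives
\begin{equation}
\|\lambda_{t+1}\|^2\leq\|\lambda_t\|^2+2\eta_t\langle\lambda_t,h(y)\rangle+mG^2\eta_t^2.\label{eq:D}
\end{equation}

Put $V_t=d^2(x_t,x_*)+\|\lambda_t\|^2$ and add (\ref{eq:P}) to (\ref{eq:D}). The inner products cancel:
\begin{equation*}
2\eta_t\big(f(x_{t+1})-f(x_*)\big)\leq V_t-V_{t+1}+mG^2\eta_t^2.
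\end{equation*}
Sum over $t\in[T]$, use $V_0=d^2(x_0,x_*)$ and $V_T\geq0$, and divide by $2\sum_t\eta_t$. A minimum is at most a weighted average, so (\ref{eq:main}) follows. \hfill$\blacksquare$

\subsection{Proof of Corollary 1}
Each $\eta_t$ is at least $1/\sqrt{T}$, so $\sum_t\eta_t\geq\sqrt{T}$. Also $\sum_t\eta_t^2=\sum_{j=1}^T1/j\leq1+\log T$. Substitute both in (\ref{eq:main}). \hfill$\blacksquare$

\subsection{An Infeasible Saddle Point}
This example plays no part in the proofs above. Take $M=[-1,21]$, $m=\alpha=1$, $G=1.1$, and
\begin{equation*}
f(x)=x/10,\qquad h(x)=1-x/10 .
\end{equation*}
Problem (\ref{eq:problem}) has the solution $x=10$. On the other hand, $L(0,\lambda)\leq\frac12=L(x,1)$ for all $x$ and $\lambda$, so $(x_*,\lambda_*)=(0,1)$ is a saddle point of $L$, with $h(x_*)=1$. Start at $x_0=0.2$ and use any decreasing step sizes with $\eta_t\leq10^{-3}$ and $\sum_t\eta_t=10$.

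Put $\mu_t=1-\lambda_t$. As long as the restrictions $x\in M$ and $\lambda\geq0$ do not alter the updates, these read
\begin{equation*}
x_{t+1}=x_t-\frac{\eta_t\mu_t}{10},\qquad
\mu_{t+1}=(1-\eta_t)\mu_t+\frac{\eta_tx_{t+1}}{10}.
\end{equation*}
We claim that $0\leq\mu_t\leq1$ and $0.08\leq x_t\leq0.2$ for all $t\leq T$. This holds at $t=0$. If it holds up to some $t<T$, the formulas give $0<x_{t+1}\leq0.2$ and $0\leq\mu_{t+1}\leq1$, so they are the true updates. They also give
\begin{equation*}
x_{t+1}-\frac{\mu_{t+1}}{10}
=x_0-\frac{\mu_0}{10}-\sum_{j=0}^{t}\frac{\eta_jx_{j+1}}{100}\geq0.1-0.02 .
\end{equation*}
Hence $x_{t+1}\geq0.08$, which proves the claim.

The left side of (\ref{eq:original}) is therefore at least $0.008$. Since $\sum_t\eta_t^2\leq0.01$, its right side is at most $(0.02+0.0242)/10<0.005$.

\begin{thebibliography}{9}

\bibitem{wang}
S.~Wang, B.~Zhu, L.~Ma, and Y.~Qi, ``A Riemannian primal-dual algorithm based on proximal operator and its application in metric learning,'' arXiv:2005.09194, 2020.

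\bibitem{mahdavi}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{Journal of Machine Learning Research}, vol.~13, pp. 2503--2528, 2012.

\bibitem{khuzani}
M.~B. Khuzani and N.~Li, ``Stochastic primal-dual method on Riemannian manifolds with bounded sectional curvature,'' arXiv:1703.08167, 2017.

\bibitem{neely}
M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

\bibitem{yu}
H.~Yu, M.~J. Neely, and X.~Wei, ``Online convex optimization with stochastic constraints,'' arXiv:1708.03741, 2017.

\bibitem{bacak}
M.~Ba\v{c}\'ak, ``Computing medians and means in Hadamard spaces,'' \emph{SIAM Journal on Optimization}, vol.~24, no.~3, pp. 1542--1566, 2014. Numbering as in arXiv:1210.2145.

\bibitem{hendrickson}
K.~Hendrickson and M.~Hale, ``Totally asynchronous primal-dual convex optimization in blocks,'' arXiv:2107.10338, 2021.

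\end{thebibliography}

\end{document}
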